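# AnyCoDL: Doubly Accelerated Uplink Communication beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly accelerated algorithms such as LoCoDL have an uplink cost that grows with the square root of the condition number and decreases with the number $n$ of clients. Their guarantees rely on the Euclidean norm. In the max norm or the spectral norm, the number of gradient steps cannot be accelerated in high dimension. We show that the number of uploaded bits can.

Consider heterogeneous convex functions that are $L$-smooth for an arbitrary norm on $\mathbb R^d$, a convex set of diameter $D$, and $\kappa=LD^2/\epsilon$. Our algorithm reaches expected accuracy $\epsilon$ with $\tilde{\mathcal O}\big(d+d\sqrt{\kappa/n}+d(d\kappa/n^2)^{1/3}\big)$ expected uplink bits, on average over the clients. If $n\ge d$ or $n\kappa\ge d^2$, this is the Euclidean bound $\tilde{\mathcal O}(d+d\sqrt{\kappa/n})$, in every norm. This general construction is not computationally efficient.

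For norms that depend only on the singular values of blocks of parameters, an explicit version attains the Euclidean bound for every $n$ and every client. These norms include all $\ell_p$ and Schatten norms. Finally, in the max norm and in high dimension, zero-respecting methods with data-independent sparsification must upload $\Omega(d\sqrt\kappa)$ entries per client on average, even with unlimited local training. Downlink communication is not counted.

## 1 Introduction

In federated learning, the scarce resource is often the link from the clients to the server. Condat, Maranjyan and Richtárik (2025) combined Local Training (LT) and Communication Compression (CC) in LoCoDL. For strongly convex functions with condition number $\kappa$, its uplink cost is $\tilde{\mathcal O}(d+\sqrt{d\kappa}+d\sqrt{\kappa/n})$ reals per client. They call this *double acceleration*: compared with the cost $d\kappa$ of gradient descent, both factors improve.

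Many problems are well scaled only in another norm. Examples are worst-case regression over a box, and the layerwise spectral geometries used to design optimizers for neural networks (Pethick et al., 2025). In such norms, both Euclidean mechanisms can fail. Momentum need not accelerate, and independent compression errors need not average out. We ask whether double acceleration nevertheless survives.

### 1.1 Problem and Motivation

A server and $n$ clients want to solve
$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only Client $i$ has access to $f_i$. A smooth convex function shared by all clients can be included in the $f_i$. We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$.

**Assumption 1.1 (smooth convex functions).** The set $\mathcal X$ is nonempty, compact and convex, with diameter at most $D$ for $\|\cdot\|$. Every $f_i:\mathbb R^d\to\mathbb R$ is convex, with $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $x,y$. On $\mathcal X$, we have $\|\nabla f_i\|_*\le G$ for some $G\ge LD$. The norm, $\mathcal X$, $L$, $D$ and $G$ are known to all machines.

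No similarity between the functions is assumed. After a translation, $0\in\mathcal X$. Let $x^\star$ be a solution and $F:=f-f(x^\star)$. Given $0<\epsilon\le LD^2$, the server must output $\hat x\in\mathcal X$ with $\mathbb E F(\hat x)\le\epsilon$. We set
$$\kappa:=LD^2/\epsilon .$$
In the Euclidean case, this is the order of the condition number after the usual regularization. The notation $\tilde{\mathcal O}$ hides a fixed power of $\log(2dGD/\epsilon)$. **All hidden constants are independent of the norm.**

As in the analysis of LoCoDL, downlink communication is ignored. We count the expected total number of uploaded *bits*. Messages have variable length, and a client may stay silent in a round. So that timing is not a free channel, every message is also charged for encoding its round number.

### 1.2 State of the Art

**Euclidean norm.** DIANA (Mishchenko et al., 2019) made unbiased compression compatible with linear convergence. Its accelerated version ADIANA (Li et al., 2020) has uplink cost $\tilde{\mathcal O}(d+\sqrt\kappa+d\sqrt{\kappa/n})$. This bound is due to He, Huang and Yuan (2023), who also gave a matching lower bound for linear-span methods with black-box independent unbiased compressors. Scaffnew (Mishchenko et al., 2022) obtains acceleration from LT. CompressedScaffnew (Condat et al., 2022), LoCoDL and BiCoLoR (Condat et al., 2026) add compression to that mechanism.

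**Other norms, without compression.** The Frank–Wolfe method takes $\mathcal O(\kappa)$ steps in every norm (Jaggi, 2013). For the max norm and the spectral norm in high dimension, $\Omega(\kappa/\log d)$ sequential gradient steps are necessary (Guzmán and Nemirovski, 2015). This remains true with randomization and polynomially many parallel queries (Diakonikolas and Guzmán, 2020). Uploading a full gradient at every step thus costs $\tilde\Omega(d\kappa)$. Cutting-plane protocols cost $\tilde{\mathcal O}(d^2)$ bits (Tsitsiklis and Luo, 1987).

**Other norms, with compression.** Acharya et al. (2019) use sparsified mirror descent to learn norm-bounded linear models. Mayekar and Tyagi (2020) study gradient quantization for Lipschitz problems in $\ell_p$. Gruntkowska et al. (2025) analyze error feedback for non-Euclidean methods in the nonconvex setting. We know of no doubly accelerated bound for general norms. One can always replace the norm by its John ellipsoid and run ADIANA, but this replaces $\kappa$ by $d\kappa$.

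### 1.3 A General Class of Upload Schemes

The usual class $\mathbb U(\omega)$ describes a compressor by its Euclidean variance. We instead measure its effect on a potential maintained by the server. Let
$$h(\theta):=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad \Lambda(\tau):=C\log_2^4(2d/\tau),$$
where $C$ is a sufficiently large absolute constant.

**Definition 1.2 (upload scheme).** A *potential* is a differentiable convex function $\Phi:\mathbb R^d\to\mathbb R$ with $\nabla\Phi\in\mathcal X$ everywhere, $\Phi\ge h$, and $\Phi(0)\le D$. For $x\in\mathcal X$, put $\Phi_x(\theta):=\Phi(\theta)-\langle\theta,x\rangle$.

An *upload scheme of range* $\tau_0\in(0,1]$ is a potential together with a randomized one-round protocol of the following kind. A vector $\theta$ is public. Client $i$ holds $v_i\in\mathbb R^d$ and chooses a power of two $\tau_i\le\tau_0$. The server obtains an estimate $\hat s$ of $s:=\sum_iv_i$, and:

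- **(S1)** for every $x\in\mathcal X$, $\ \mathbb E\,\Phi_x(\theta+s-\hat s)\le\Phi_x(\theta)+D\sum_i\tau_i\|v_i\|_*$;
- **(S2)** Client $i$ sends at most $\Lambda(\tau_i)\,d\,\|v_i\|_*/\tau_i$ bits in expectation, not counting the round number.

The scheme is *for small inputs* if these properties are only required when $n\|v_i\|_*\le\tau_i/(d\Lambda(\tau_i))$ for all $i$.

Every $\Phi_x$ is nonnegative and $D$-Lipschitz for $\|\cdot\|_*$.

### 1.4 Challenge and Contributions

*Does the doubly accelerated uplink complexity hold when smoothness and diameter are measured in an arbitrary norm?* We prove three results under Assumption 1.1.

1. **Every norm.** The bound $\tilde{\mathcal O}(d+d\sqrt{\kappa/n})$ holds on average over the clients if $n\ge d$ or $n\kappa\ge d^2$. Otherwise our bound has one more term. This protocol polls one client per iteration, and its codebooks have exponential size.
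2. **Block-spectral norms.** The same bound holds for all $n$ and for each client, with an explicit parallel algorithm. Here the parameters are split into matrix blocks $x=(x_\ell)_\ell$. A norm is *block-spectral* if it is unchanged by $x_\ell\mapsto U_\ell x_\ell V_\ell$, for all orthogonal $U_\ell,V_\ell$. With $1\times1$ blocks, this covers every norm invariant under sign changes. It also covers group norms, Schatten norms, and maxima of layerwise spectral norms.
3. **A limit of standard sparsifiers.** In the max norm, with $n$ even, $\kappa\ge81$ and $d\ge n\sqrt\kappa$, zero-respecting methods with data-independent masks need $\Omega(d\sqrt\kappa)$ uploaded entries per client on average. This holds however much LT they perform.

**Table 1.** Uplink cost per client, up to logarithmic factors.

| Algorithm | Norm | Cost |
|---|---|---|
| LoCoDL (unconstrained) | Euclidean | $d+\sqrt{d\kappa}+d\sqrt{\kappa/n}$ |
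| ADIANA | Euclidean | $d+\sqrt\kappa+d\sqrt{\kappa/n}$ |
| Frank–Wolfe | any | $d\kappa$ |
| Cutting planes | any | $d^2$ |
| ADIANA with John's ellipsoid | any | $d+\sqrt{d\kappa}+d^{3/2}\sqrt{\kappa/n}$ |
| **AnyCoDL** (average over clients) | **any** | $d+d\sqrt{\kappa/n}+d(d\kappa/n^2)^{1/3}$ |
| **AnyCoDL** (each client) | **block-spectral** | $d+d\sqrt{\kappa/n}$ |

## 2 Proposed Algorithm AnyCoDL

### 2.1 Principle: Many Steps, Few Bits

**Small differences.** We accept at least $\kappa$ steps, as in the Frank–Wolfe method, and make each step cheap. The clients compress the difference between their current gradient and their gradient at a snapshot, which is refreshed about $T$ times. The iterates are pulled toward the snapshot, as in Katyusha (Allen-Zhu, 2017) and its loopless version (Kovalev et al., 2020). This keeps the differences of size about $\sqrt{L\epsilon/T}$.

**Compression matched to the potential.** Given an upload scheme with a large enough range, all the differences together cost about $d\kappa/T$ bits. The snapshots cost about $ndT$ bits. The two costs balance at $T=\sqrt{\kappa/n}$.

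The main work is to construct the schemes. For an arbitrary norm, the potential is a Gaussian smoothing of $h$, a device from online learning (Abernethy et al., 2014). The key observation is that, in suitable coordinates, the dual unit ball has small covering numbers in the metric given by *any* Hessian of this potential. A client can therefore encode its vector by successive refinements in that metric. It sends one refinement at a random level, in the manner of Rhee and Glynn (2015).

For block-spectral norms, the clients randomly round their singular values. This compressor is related to QSGD (Alistarh et al., 2017), ATOMO (Wang et al., 2018), and the $\ell_1$-selection compressor tested with LoCoDL. We pair it with a weighted hyperbolic entropy (Ghai et al., 2020), whose weights come from the factorization argument of Lozanovskii (1969). Sampling differences and measuring their variance in local norms also appears in Carmon et al. (2019), for matrix games.

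### 2.2 Description of AnyCoDL

The algorithm runs in stages. Each stage divides the bound on the expected error by four.

> **Algorithm 1: one stage of AnyCoDL**
>
> **Input:** $x^0\in\mathcal X$, accuracy $\epsilon$, integers $1\le T\le N$, an upload scheme of range $\tau_0$.
>
> Set $A_t:=t+\frac N{16}$, $\ M:=\frac T{16}$, $\ \eta:=\frac{4D}{N\epsilon}$, $\ \zeta:=\sqrt{L\epsilon/T}$.
>
> Set $y^0=w^0:=x^0$, $\ \theta^0:=0$, $\ z^0:=\nabla\Phi(0)$. *Refresh* at $w^0$: every Client $i$ uploads $r_i$ with $\|r_i-\nabla f_i(w^0)\|_*\le\zeta$.
>
> **For** $t=1,\dots,N$:
>
> 1. The server broadcasts $\theta^{t-1}$ and $x^t:=\big(z^{t-1}+Mw^{t-1}+(A_{t-1}-M)y^{t-1}\big)/A_t$.
> 2. Client $i$ forms $v_i^t:=\frac\eta n(\nabla f_i(x^t)-r_i)$ and $a_i^t:=\|\nabla f_i(x^t)-\nabla f_i(w^{t-1})\|_*+\zeta$. It takes for $\tau_i^t$ the largest power of two not exceeding $\min\big(\tau_0,\frac{Ta_i^t}{128LD}\big)$.
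> 3. The upload scheme, run at $\theta^{t-1}$, gives the server an estimate $\hat s^t$ of $s^t:=\sum_iv_i^t$.
> 4. The server sets $\theta^t:=\theta^{t-1}-\frac\eta n\sum_ir_i-\hat s^t$, $\ z^t:=\nabla\Phi(\theta^t)$, and $y^t:=x^t+(z^t-z^{t-1})/A_t$.
> 5. With probability $T/N$, independently, set $w^t:=y^{t-1}$ and refresh at $w^t$. Otherwise set $w^t:=w^{t-1}$.
>
> **Output:** $y^N$.

The points $x^t$ and $y^t$ are convex combinations of points of $\mathcal X$, so they are feasible. By the volume bound for nets of the dual ball, a refresh costs at most $\lceil d\log_2(1+2G/\zeta)\rceil$ bits per client. The expected number of refreshes is $T+1$.

## 3 Convergence and Complexity of AnyCoDL

**Theorem 3.1 (convergence of one stage).** Suppose that Assumption 1.1 holds, $\mathbb EF(x^0)\le4\epsilon$, and $N\ge64\kappa$. Put $\tau_{\min}:=\tau_0/(256\sqrt\kappa)$. If the scheme is for small inputs, suppose also that $N\ge8\kappa d\Lambda(\tau_{\min})/\tau_{\min}$. Define the Lyapunov function
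$$\Psi^t:=A_tF(y^t)+A_0F(w^t)+\tfrac1\eta\Phi_{x^\star}(\theta^t).$$
Then, conditionally on the history $\mathcal F^{t-1}$ before iteration $t$,
$$\mathbb E[\Psi^t\mid\mathcal F^{t-1}]\le\Psi^{t-1}+\frac\epsilon4-\frac{T}{128Ln}\sum_{i=1}^n(a_i^t)^2.\tag{2}$$
Consequently $\mathbb EF(y^N)\le\epsilon$. Moreover, there are numbers $\beta_i\ge0$ with $\frac1n\sum_i\beta_i^2\le128$ such that, apart from refreshes and round numbers, Client $i$ uploads in expectation at most
$$\Lambda(\tau_{\min})\,d\left(\frac{1024\,\kappa}{nT}+\frac{8\beta_i}{n\tau_0}\sqrt{\frac\kappa T}\right)\text{ bits}.\tag{3}$$

**Theorem 3.2 (existence of upload schemes).** Let $\mathcal X\ni0$ be compact and convex, with diameter at most $D$.

(i) For every norm, there is an upload scheme for small inputs, of range $\tau_0=\frac12(d\log_2(2d))^{-1/2}$.

(ii) For every block-spectral norm, there is an upload scheme of range $\tau_0=1$.

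Combining the two theorems gives our main result.

**Corollary 3.3 (double acceleration).** Under Assumption 1.1, AnyCoDL outputs $\hat x\in\mathcal X$ with $\mathbb EF(\hat x)\le\epsilon$ at the following expected uplink costs.

(i) For **every norm**, the number of bits, averaged over the clients, is
$$\tilde{\mathcal O}\left(d+d\sqrt{\frac\kappa n}+d\Big(\frac{d\kappa}{n^2}\Big)^{1/3}\right).$$
This is $\tilde{\mathcal O}(d+d\sqrt{\kappa/n})$ if $n\ge d$ or $n\kappa\ge d^2$. The number of rounds is polynomial in $d$, $\kappa$ and $\log(2GD/\epsilon)$.

(ii) For **every block-spectral norm** and every $n$, each client uploads $\tilde{\mathcal O}(d+d\sqrt{\kappa/n})$ bits. The number of rounds and the number of gradient calls per client are $\mathcal O(\kappa+\log(2GD/\epsilon))$.

*Proof.* Consider first one stage. Take
$$T:=\Big\lceil\sqrt{\kappa/n}+\big(\kappa/(n\tau_0)^2\big)^{1/3}\Big\rceil,$$
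and the smallest $N\ge T$ allowed by Theorem 3.1. Then $\kappa/(nT)\le T$ and $\sqrt{\kappa/T}/(n\tau_0)\le T$. The average of the $\beta_i$ is at most $12$. So (3) and the refreshes cost $\tilde{\mathcal O}(dT)$ bits on average. This is the bound in (i).

In case (ii), $T=\mathcal O(1+\sqrt{\kappa/n})$ and $N=\lceil64\kappa\rceil$. Each $\beta_i$ is at most $12\sqrt n$, so the second term in the bracket of (3) is at most $96\sqrt{\kappa/n}$. The bound thus holds for each client.

Now start from $0$, where $F(0)\le GD$. Let $R$ be the least positive integer with $4^R\epsilon\ge GD$. For $r=1,\dots,R$, run a stage from the previous output, with accuracy $\epsilon_r:=4^{R-r}\epsilon$ and smoothness bound $\max(L,\epsilon_r/D^2)$. Its parameter $\kappa_r$ equals $\max(1,4^{r-R}\kappa)$. Theorem 3.1 applies by induction, and we sum the costs. Charging for round numbers adds one logarithmic factor.

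Finally, $(d\kappa/n^2)^{1/3}=(\sqrt{\kappa/n})^{2/3}(d/n)^{1/3}$. This is at most $1+\sqrt{\kappa/n}$ if $n\ge d$ or $n\kappa\ge d^2$. ∎

In the max norm and the spectral norm in high dimension, the number of gradient steps in (ii) is optimal up to logarithms, by the lower bounds recalled in Section 1.2. Compression then saves a factor of about $\min(\kappa,\sqrt{n\kappa})$ over uploading full gradients. This factor is unbounded even with two clients.

### 3.1 The Strongly Convex Case

Suppose in addition that $f$ is $\mu$-strongly convex for $\|\cdot\|$, and that $\|x-x^\star\|\le\rho$ for a known $x\in\mathcal X$. Run AnyCoDL on the intersection of $\mathcal X$ with the ball of center $x$ and radius $\rho$, with $\epsilon=\mu\rho^2/288$. Then $\kappa=1152L/\mu$. By Markov's inequality, the output is within $\rho/6$ of $x^\star$ with probability at least $3/4$.

Repeat this $\mathcal O(\log\delta^{-1})$ times, and select an output that is within $\rho/3$ of more than half of the outputs. With probability at least $1-\delta$, such an output exists and is within $\rho/2$ of $x^\star$. Each halving of the distance therefore has the costs of Corollary 3.3 with $\kappa=\mathcal O(L/\mu)$, multiplied by $\mathcal O(\log\delta^{-1})$.

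### 3.2 The Case of Data-Independent Sparsification

Consider methods in which every round has three parts. The server broadcasts. Each client makes any number of gradient calls. Client $i$ then uploads the entries of a vector indexed by a set $\Omega_i^t$.

The method is *zero-respecting* if every vector formed by a machine is supported on coordinates that were nonzero in a gradient it computed or a message it received. It is *oblivious* if the joint law of the sets $\Omega_i^t$ does not depend on the functions. These sets may be correlated across clients and rounds. This covers rand-$k$, permutation masks, and random partial participation.

**Theorem 3.4 (no gain from the number of clients).** Let $\|\cdot\|$ be the max norm and $\mathcal X=[-\frac D2,\frac D2]^d$. Let $n$ be even, $\kappa\ge81$, and $d\ge n\sqrt\kappa$. Every oblivious zero-respecting method that guarantees $\mathbb EF(\hat x)\le\epsilon$ under Assumption 1.1 satisfies
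$$\frac1n\,\mathbb E\sum_{i,t}|\Omega_i^t|\ \ge\ \frac{d\sqrt\kappa}{3200}.$$

Corollary 3.3(ii) beats this bound by a factor $\sqrt{\min(n,\kappa)}$, up to logarithms.

## 4 Conclusion

The doubly accelerated uplink complexity extends to every block-spectral norm. On average over the clients, it extends to every norm when $n\ge d$ or $n\kappa\ge d^2$. These results include geometries in which the number of gradient steps cannot be accelerated.

We have not removed the third term of Corollary 3.3(i) for general norms with few clients. An upload scheme of constant range in every norm would remove it. We also do not prove that $d\sqrt{\kappa/n}$ is optimal among unrestricted protocols. Our guarantees concern total uplink traffic, and leave open the downlink cost and the use of fixed-length messages.

# Appendix

## A Proof of Theorem 3.1

**The scheme applies.** Since $a_i^t\ge\zeta$ and $T\zeta/(LD)=\sqrt{T/\kappa}$, we have $\tau_i^t\ge\tau_{\min}$. Also $\zeta\le LD$, so
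$$n\|v_i^t\|_*\le\eta a_i^t\le2\eta LD=8\kappa/N.$$
Hence the small-input condition holds whenever it is required.

**One iteration.** Write $S^t:=\frac1n\sum_i(a_i^t)^2$ and $\ell(u):=F(x^t)+\langle\nabla f(x^t),u-x^t\rangle$. We have $\|y^t-x^t\|\le D/A_t$ and $LD^2/(2A_t)\le8LD^2/N\le\epsilon/8$. By smoothness, and because $\ell$ is affine,
$$A_tF(y^t)\le\ell(z^t)+M\ell(w^{t-1})+(A_{t-1}-M)\ell(y^{t-1})+\epsilon/8.$$
By convexity, $\ell(y^{t-1})\le F(y^{t-1})$ and $\ell(z^t)\le\langle\nabla f(x^t),z^t-x^\star\rangle$.

In any norm, a convex $L$-smooth function satisfies (Nesterov, 2018, Theorem 2.1.5)
$$f_i(w)\ge f_i(x)+\langle\nabla f_i(x),w-x\rangle+\tfrac1{2L}\|\nabla f_i(w)-\nabla f_i(x)\|_*^2.$$
Together with $(a-\zeta)^2\ge a^2/2-\zeta^2$, this gives
$$M\ell(w^{t-1})\le MF(w^{t-1})-\frac{TS^t}{64L}+\frac\epsilon{32}.$$
Step 5 gives
$$\mathbb E[A_0F(w^t)\mid\mathcal F^{t-1}]=(A_0-M)F(w^{t-1})+MF(y^{t-1}).$$

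Next, $\nabla\Phi_{x^\star}(\theta^t)=z^t-x^\star$ and $\theta^t+\eta\nabla f(x^t)=\theta^{t-1}+s^t-\hat s^t$. By convexity,
$$\Phi_{x^\star}(\theta^t)+\eta\langle\nabla f(x^t),z^t-x^\star\rangle\le\Phi_{x^\star}(\theta^{t-1}+s^t-\hat s^t).$$
By (S1) and the choice of $\tau_i^t$, the conditional expectation of the right side is at most
$$\Phi_{x^\star}(\theta^{t-1})+\eta\,\frac{TS^t}{128L}.$$
Dividing by $\eta$ and adding the preceding estimates proves (2).

**Summation.** We have $\mathbb E\Psi^0\le2A_0\cdot4\epsilon+D/\eta=\frac34N\epsilon$, and $\Psi^N\ge NF(y^N)$. Therefore
$$N\,\mathbb EF(y^N)+\frac T{128L}\sum_{t=1}^N\mathbb ES^t\le N\epsilon.$$
Thus $\mathbb EF(y^N)\le\epsilon$ and $\frac1N\sum_t\mathbb ES^t\le128\zeta^2$. Define $\beta_i:=\frac1{N\zeta}\sum_t\mathbb Ea_i^t$. Jensen's inequality gives $\frac1n\sum_i\beta_i^2\le128$.

By Step 2, $a_i^t/\tau_i^t\le256LD/T+2a_i^t/\tau_0$. So (S2) bounds the expected cost of Client $i$ by
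$$\Lambda(\tau_{\min})\,d\,\frac{\eta N}n\left(\frac{256LD}T+\frac{2\beta_i\zeta}{\tau_0}\right).$$
This equals (3), since $\eta N=4D/\epsilon$ and $D\zeta/\epsilon=\sqrt{\kappa/T}$. ∎

## B Proof of Theorem 3.2(i)

Here and in Appendix C we take $D=1$. For general $D$, apply the construction to $\mathcal X/D$ and multiply the potential by $D$. Since $0\in\mathcal X$, every $x\in\mathcal X$ has $\|x\|\le1$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and $B_*$ the dual unit ball. We use three classical results (Pisier, 1989, Chapters 2, 3 and 5). The first two hold for every norm, with a number $1\le K=\mathcal O(\log(2d))$.

- **K-convexity (Pisier).** If $u:\mathbb R^d\to\mathbb R^d$ is square integrable for the Gaussian measure and $H=\mathbb E[u(g)g^\top]$, then $\mathbb E\|Hg\|^2\le K^2\,\mathbb E\|u(g)\|^2$.
- **The $\ell$-position (Lewis; Figiel and Tomczak-Jaegermann; Pisier).** After an invertible linear change of coordinates, $\mathbb E\|g\|_*^2=1$ and $\mathbb E\|g\|^2\le K^2d^2$.
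- **Sudakov's inequality.** If a finite set $V$ is $\rho$-separated for $|\cdot|$, then $\rho\sqrt{\log|V|}\le C'\,\mathbb E\max_{v\in V}\langle v,g\rangle$, for an absolute constant $C'$.

Definition 1.2 is invariant under linear changes of coordinates, so we work in the $\ell$-position. By Jensen's inequality, $\|u\|_*^2\le\mathbb E\|g\|_*^2=1$ whenever $|u|=1$.

### B.1 The potential

Define $\Phi(\theta):=\mathbb E\,h(\theta+g)$. This function is smooth and convex. We have $\nabla\Phi(\theta)=\mathbb E\nabla h(\theta+g)\in\mathcal X$, $\Phi\ge h$, and $\Phi(0)\le\mathbb E\|g\|_*\le1$. So $\Phi$ is a potential.

Fix the public vector $\theta$ and set
$$H:=\nabla^2\Phi(\theta),\qquad Q:=dH^2+\tfrac1dI,\qquad|y|_Q^2:=y^\top Qy.$$
Then $H\preceq Q/2$ and $|y|\le\sqrt d\,|y|_Q$.

**Lemma B.1 (nets).** Let $\rho_j:=C_0K\sqrt d\,2^{-j/2}$, for a large enough absolute constant $C_0\ge3$. Every $u\in B_*$ has $|u|_Q\le\rho_0$. For every $j\ge1$, $B_*$ has a $\rho_j$-net for $|\cdot|_Q$ with at most $2^{2^j}$ points.

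*Proof.* Differentiating the Gaussian density gives $H=\mathbb E[\nabla h(\theta+g)g^\top]$. Since $\|\nabla h\|\le1$ almost everywhere, K-convexity gives $\mathbb E\|Hg\|\le K$. The vector $Q^{1/2}g$ has the law of $\sqrt d\,Hg+g'/\sqrt d$, where $g'$ is an independent copy of $g$. Hence
$$\mathbb E\max_{u\in B_*}\langle Q^{1/2}u,g\rangle=\mathbb E\|Q^{1/2}g\|\le2K\sqrt d.$$
Restricting the maximum to $\pm u$ gives $\sqrt{2/\pi}\,|u|_Q\le2K\sqrt d$, which is the first claim. For the second, apply Sudakov's inequality to a maximal $\rho_j$-separated subset of $Q^{1/2}B_*$. ∎

**Lemma B.2 (stability).** Let $R_0:=\sqrt{2+2\ln d}$. If $|y|\le1/R_0$, then
$$\Phi(\theta+y)\le\Phi(\theta)+\langle\nabla\Phi(\theta),y\rangle+2|y|_Q^2.$$

*Proof.* Write $y=|y|u$ with $|u|=1$, and let $g_\perp$ be the component of $g$ orthogonal to $u$. The function $\varphi(s):=\mathbb E\,h(\theta+g_\perp+su)$ is convex. Its slopes lie in $\{\langle u,x\rangle:x\in\mathcal X\}$, an interval of length at most $\|u\|_*\le1$. Its second derivative is therefore a nonnegative measure $\nu$ of mass at most $1$.

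Let $\gamma$ be the standard normal density and $\psi(t):=\Phi(\theta+tu)$. Then $\psi''(t)=\int\gamma(s-t)\,\nu(ds)$. Take $0\le t\le1/R_0$.

- If $s\le R_0$, then $\gamma(s-t)\le e^{st}\gamma(s)\le e\,\gamma(s)$.
- If $s>R_0$, then $\gamma(s-t)\le e^{-(R_0-1/R_0)^2/2}\le e^{1-R_0^2/2}=1/d$.

Thus $\psi''(t)\le e\,u^\top Hu+1/d\le3|u|_Q^2$. Integrating twice proves the lemma. ∎

### B.2 The protocol

For an accuracy $\tau\le\tau_0$, define
$$J:=\big\lceil\log_2\big(d\log_2(5/\tau)\big)\big\rceil,\qquad\alpha:=\frac{\tau}{36J\rho_0^2}.$$
The function $\tau^2\log_2(5/\tau)$ increases on $(0,1]$, and $1/\tau_0\le2d$. Therefore
$$\tau^22^J\le\frac{\log_2(10d)}{2\log_2(2d)}\le4,\qquad J\ge\log_2(3d)\ge R_0.\tag{4}$$

Let $\mathcal N_0:=\{0\}$, and let $\mathcal N_1,\dots,\mathcal N_{J-1}$ be nets from Lemma B.1. Let $\mathcal N_J$ be a $\frac\tau2$-net of $B_*$ for $\|\cdot\|_*$, with at most $(5/\tau)^d\le2^{2^J}$ points. By (4), $\tau\rho_0/2\le\rho_J$, so $\mathcal N_J$ is also a $\rho_J$-net for $|\cdot|_Q$. All machines select these nets by a common rule, given $\theta$ and $\tau$.

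A client with $v_i=0$ stays silent. Otherwise it uses the parameters $J_i,\alpha_i$ associated with $\tau_i$. It chooses points $u_{i,j}\in\mathcal N_j$ approximating $v_i/\|v_i\|_*$ to the stated accuracies, with $u_{i,0}=0$. Its refinements $\Delta_{i,j}:=u_{i,j}-u_{i,j-1}$ satisfy $|\Delta_{i,j}|_Q\le3\rho_j$.

The server polls a uniformly random client $i$. That client picks $j$ uniformly in $\{1,\dots,J_i\}$. With probability
$$\frac{nJ_i\|v_i\|_*}{\alpha_i2^j},$$
it sends $\tau_i$, $j$, and the indices of $u_{i,j}$ and $u_{i,j-1}$. The server then sets $\hat s:=\alpha_i2^j\Delta_{i,j}$. If nothing is sent, $\hat s:=0$.

For large enough $C$, we have $36J_i^2\rho_0^2\le d\Lambda(\tau_i)$. The small-input condition then makes the displayed probability at most $1$. Overall, the pair $(i,j)$ is transmitted with probability $\|v_i\|_*/(\alpha_i2^j)$.

**Proof of (S2).** A message of level $j$ has at most $2^{j+1}+\mathcal O(\log(2d/\tau_i))$ bits. Summing over $j$, the expected cost of Client $i$ is $\mathcal O(\log(2d/\tau_i))\,\|v_i\|_*/\alpha_i$. Since $1/\alpha_i=\mathcal O(J_iK^2d/\tau_i)$, (S2) follows.

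**Proof of (S1).** The refinements telescope, so $\mathbb E\hat s=\sum_i\|v_i\|_*u_{i,J_i}$. With $E:=\sum_i\tau_i\|v_i\|_*$, we obtain
$$\|s-\mathbb E\hat s\|_*\le\frac E2,\qquad\mathbb E|\hat s|_Q^2\le\sum_i9J_i\alpha_i\rho_0^2\|v_i\|_*=\frac E4.$$
Using (4) and $\rho_0\ge\sqrt d$, every possible value of $\hat s$ satisfies
$$|\hat s|\le3\sqrt d\,\alpha_i\rho_02^{J_i/2}\le\frac{\tau_i2^{J_i/2}}{12J_i}\le\frac1{2R_0}.$$
So the centered vector $y:=\mathbb E\hat s-\hat s$ has $|y|\le1/R_0$ and $\mathbb E|y|_Q^2\le E/4$. The Lipschitz property of $\Phi_x$ and Lemma B.2 give
$$\mathbb E\,\Phi_x(\theta+s-\hat s)\le\mathbb E\,\Phi_x(\theta+y)+\frac E2\le\Phi_x(\theta)+E.\qquad∎$$

## C Proof of Theorem 3.2(ii)

After transposing blocks if necessary, block $\ell$ has size $m_\ell\times m'_\ell$ with $m_\ell\le m'_\ell$, and $\sum_\ell m_\ell m'_\ell=d$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The dual norm has the same invariance as the norm. Aligning singular vectors therefore gives
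$$\sum_{\ell,k}\sigma_k(v_\ell)\sigma_k(x_\ell)\le\|v\|_*\|x\|.\tag{5}$$

**Lemma C.1 (weights).** There are $c_\ell>0$ such that, for every $v$,
$$\sum_{\ell,k}\frac{m'_\ell}{d\,c_\ell}\,\sigma_k(v_\ell)\ \le\ \|v\|_*\ \le\ \max_\ell\frac{\sigma_1(v_\ell)}{c_\ell}.\tag{6}$$

*Proof.* Let $E_\ell:=[I\ 0]$, of the size of block $\ell$. Let $c$ maximize $\sum_\ell m_\ell m'_\ell\ln c_\ell$ subject to $\|(c_\ell E_\ell)_\ell\|_*\le1$. By (5), $\sum_{\ell,k}c_\ell\sigma_k(x_\ell)\le\|x\|$ for every $x$. By duality, this is the right inequality.

Now suppose $\|v\|_*\le1$. Diagonalize every block and average over the permutations of its diagonal entries. This shows that $t_\ell:=\frac1{m_\ell}\sum_k\sigma_k(v_\ell)$ satisfies the same constraint as $c$. First-order optimality gives $\sum_\ell m_\ell m'_\ell(t_\ell-c_\ell)/c_\ell\le0$. By homogeneity, this is the left inequality. ∎

For an $m\times m'$ matrix $A$ with $m\le m'$, put $\operatorname{ch}(A):=\sum_{k=1}^m\cosh\sigma_k(A)$. With $\tilde A:=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, we have
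$$2\operatorname{ch}(A)=\operatorname{tr}e^{\tilde A}-(m'-m).$$
So $\operatorname{ch}$ is smooth and convex. Its gradient has singular values $\sinh\sigma_k(A)$.

**Lemma C.2.** Let $V$ be a matrix of the size of $A$. Let $Z$ be a centered random matrix of that size, with $\sigma_1(Z)\le1$, $\mathbb EZZ^\top\preceq\sqrt{VV^\top}$ and $\mathbb EZ^\top Z\preceq\sqrt{V^\top V}$. Then
$$\mathbb E\operatorname{ch}(A+Z)-\operatorname{ch}(A)\le\sum_k\sigma_k(V)\cosh\sigma_k(A).$$

*Proof.* The Golden–Thompson inequality states that $\operatorname{tr}e^{\tilde A+\tilde Z}\le\operatorname{tr}(e^{\tilde A}e^{\tilde Z})$. Also $e^{\tilde Z}\preceq I+\tilde Z+\tilde Z^2$. The left side is thus at most $\frac12\operatorname{tr}(e^{\tilde A}\,\mathbb E\tilde Z^2)$.

The matrix $\tilde Z^2$ is block diagonal, with blocks $ZZ^\top$ and $Z^\top Z$. The diagonal blocks of $e^{\tilde A}$ are $\cosh\sqrt{AA^\top}$ and $\cosh\sqrt{A^\top A}$. By von Neumann's trace inequality, each of the two resulting traces is at most $\sum_k\sigma_k(V)\cosh\sigma_k(A)$. ∎

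**The potential.** Let $b:=1/\ln(2d)$ and
$$\Gamma(\lambda):=\frac bd\sum_\ell m'_\ell\operatorname{ch}\Big(\frac{\lambda_\ell}{bc_\ell}\Big),\qquad\Phi(\theta):=1-b+\min_\lambda\{\Gamma(\lambda)+h(\theta-\lambda)\}.$$
The minimum is attained because $\Gamma$ grows superlinearly. As an infimal convolution with a differentiable convex function, $\Phi$ is convex and differentiable. At a minimizer $\lambda$,
$$z:=\nabla\Phi(\theta)=\nabla\Gamma(\lambda)\in\partial h(\theta-\lambda)\subseteq\mathcal X.$$
Equivalently, $z$ maximizes $\langle\theta,x\rangle-\Gamma^*(x)$ over $\mathcal X$, which is an ordinary mirror step.

Since $\Gamma(0)=b$, we have $\Phi(0)\le1$. For any $\lambda$, put $t:=\max_\ell\sigma_1(\lambda_\ell)/(bc_\ell)$. By (6),
$$\Gamma(\lambda)-\|\lambda\|_*\ge b\Big(\frac{e^t}{2d}-t\Big)\ge b(1-\ln(2d))=b-1.$$
As $h(\theta-\lambda)\ge h(\theta)-\|\lambda\|_*$, we get $\Phi\ge h$. So $\Phi$ is a potential.

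**The protocol.** The clients act in parallel and independently. Consider one client, with vector $v$ and accuracy $\tau$. It computes singular value decompositions $v_\ell=\sum_k\sigma_k(v_\ell)\,p_{\ell,k}q_{\ell,k}^\top$ and sets $\delta_\ell:=\tau bc_\ell/4$. It rounds each $\sigma_k(v_\ell)/\delta_\ell$ randomly, without bias, to a neighboring integer $n_{\ell,k}$.

It then sends $n_{\ell,k}$ copies of the atom $\delta_\ell p_{\ell,k}q_{\ell,k}^\top$. An atom is described by $\tau$, $\ell$, and its two rounded singular vectors. With $\mathcal O(m'_\ell\log(2d/\tau))$ bits, the spectral-norm error of this description is at most $\delta_\ell\tau/(2d)$. The server adds all the atoms that it receives.

**Proof of (S2).** By (6),
$$\mathbb E\sum_{\ell,k}m'_\ell n_{\ell,k}=\sum_{\ell,k}\frac{m'_\ell\sigma_k(v_\ell)}{\delta_\ell}\le\frac{4d\ln(2d)}\tau\|v\|_*.$$
Multiplying by $\mathcal O(\log(2d/\tau))$ gives (S2).

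**Proof of (S1).** First suppose that the atoms are transmitted exactly. Let $\xi$ be $v$ minus the sum of this client's atoms. It is centered, and $\sigma_1(\xi_\ell)\le\delta_\ell$. Rounding $\sigma\ge0$ to a multiple of $\delta$ has variance at most $\delta\sigma$. Hence
$$\mathbb E\,\xi_\ell\xi_\ell^\top\preceq\delta_\ell\sqrt{v_\ell v_\ell^\top},\qquad\mathbb E\,\xi_\ell^\top\xi_\ell\preceq\delta_\ell\sqrt{v_\ell^\top v_\ell}.$$

Fix any $\theta$, with $\lambda$ and $z$ as above. Apply Lemma C.2 with $A=\lambda_\ell/(bc_\ell)$, $Z=\xi_\ell/(bc_\ell)$ and $V=\tau v_\ell/(4bc_\ell)$. This gives
$$\mathbb E\,\Phi(\theta+\xi)-\Phi(\theta)\le\mathbb E\,\Gamma(\lambda+\xi)-\Gamma(\lambda)\le\frac\tau4\sum_{\ell,k}\sigma_k(v_\ell)\frac{m'_\ell}{dc_\ell}\cosh\frac{\sigma_k(\lambda_\ell)}{bc_\ell}.$$
We have $\cosh\le1+\sinh$ on $[0,\infty)$, and $\sigma_k(z_\ell)=\frac{m'_\ell}{dc_\ell}\sinh\frac{\sigma_k(\lambda_\ell)}{bc_\ell}$. By (6) and (5), the right side is at most
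$$\frac\tau4\|v\|_*(1+\|z\|)\le\frac\tau2\|v\|_*.$$
Since $\xi$ is centered, the same bound holds for $\Phi_x$. It holds at every $\theta$, so we may add the independent errors of the clients one at a time. Their total contribution is at most $\frac12\sum_i\tau_i\|v_i\|_*$.

It remains to account for the finite descriptions. By the right inequality in (6), the error on one atom has dual norm at most $\delta_\ell\tau/(2dc_\ell)$. By the left inequality, the expected sum of these norms for one client is at most
$$\sum_{\ell,k}\frac{\tau\sigma_k(v_\ell)}{2dc_\ell}\le\frac\tau2\|v\|_*.$$
Since $\Phi_x$ is $1$-Lipschitz, (S1) follows. ∎

The refreshes are explicit as well. By (6), the entries in block $\ell$ of a gradient are at most $Gdc_\ell$ in absolute value. Rounding them to multiples of $\zeta c_\ell/d$ gives an error of dual norm at most $\zeta$, with $\mathcal O(d\log(2+dG/\zeta))$ bits.

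## D Proof of Theorem 3.4

We split a quadratic chain between two clients, as in Arjevani and Shamir (2015). Different pairs of clients receive disjoint chains, as in Woodworth and Srebro (2016).

**The instance.** Let $k:=\lfloor\sqrt\kappa/9\rfloor\ge\sqrt\kappa/18$. Group the clients into $n/2$ pairs. Give pair $a$ the coordinates $\pi(a,1),\dots,\pi(a,k)$, where $\pi$ is a uniformly random injection into $\{1,\dots,d\}$. With the convention $x_{\pi(a,0)}:=D/2$, link $j$ of pair $a$ is
$$\frac L{4k}\big(x_{\pi(a,j)}-x_{\pi(a,j-1)}\big)^2,\qquad j=1,\dots,k.$$
One client of the pair holds the sum of the odd links, and the other holds the sum of the even links.

Each client's Hessian is supported on at most $k$ coordinates and has eigenvalues at most $L/k$. So its function is $L$-smooth for the max norm. All functions and gradients vanish at $(D/2,\dots,D/2)$. Thus Assumption 1.1 holds, and $F=f$.

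**Progress along a chain.** Fix a pair. Suppose that the server has received nonzero values only among the first $j$ coordinates of its chain. A client's links involve disjoint sets of coordinates. Hence only the owner of link $j+1$ can form a nonzero value in coordinate $j+1$, and no client can go further.

Call the pair *finished* if the server receives a nonzero value in coordinate $\pi(a,k)$. List the indices uploaded by its two clients, in round order, and let $B_a$ be the length of the list. If the pair is finished, then $\pi(a,1),\dots,\pi(a,k)$ is a subsequence of this list.

By obliviousness, the list is independent of $\pi$. Since $k\le d/2$, the conditional probability of finishing is at most
$$\binom{B_a}k\Big(\frac2d\Big)^k\le\Big(\frac{2eB_a}{kd}\Big)^k.$$
This is at most $1/4$ when $B_a\le kd/(8e)$.

**The error.** Suppose that $\frac1n\mathbb E\sum_aB_a\le kd/(64e)$. By Markov's inequality, the expected number of pairs with $B_a>kd/(8e)$ is at most $n/8$. Among the other pairs, at most $n/8$ finish in expectation. So the expected number of unfinished pairs is at least $n/4$.

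For an unfinished pair, $\hat x_{\pi(a,k)}=0$. By Cauchy–Schwarz, its links sum to at least $LD^2/(16k^2)$. Therefore
$$\mathbb EF(\hat x)\ge\frac{LD^2}{64k^2}\ge\frac{81}{64}\,\epsilon.$$
Some fixed $\pi$ then violates the guarantee. Hence the average cost exceeds $kd/(64e)\ge d\sqrt\kappa/3200$. ∎
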